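# Sharp bounds on the probability of necessity for ordinal outcomes that evolve one step at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an ordinal outcome, monotonicity does not identify the probability that the treatment was necessary for the observed level, and the sharp lower bound is often zero. Capping every individual effect at one level restores identification. We instead restrict how the outcome moves over time and leave the size of the effect free. We assume that the outcome records an unobserved state that moves in unit steps, and that the treatment acts monotonically. Given a latent type that is independent of the untreated outcome, the steps are independent over time and are not negatively correlated across states. The correlation condition is not needed for irreversible progression in continuous time. Our main result gives explicit bounds on the probability that the outcome would have been lower without treatment. The bounds use only the two final marginal distributions, and they are sharp for all stochastically ordered marginals with positive control probabilities. They imply that the net benefit from pairwise comparisons is a lower bound on the proportion of units that benefit, which is sharp under a monotone likelihood ratio. If the treatment acts only at the start, from a common state, and the later steps are uncorrelated across states, then $2\times2$ determinants of the marginals identify the joint distribution of the potential outcomes.

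## 1 Introduction to causes of effects and stepwise outcomes

The probability of necessity asks whether an outcome observed under treatment would have failed to occur without it. For a binary outcome, monotonicity identifies this probability from the marginal distributions of the potential outcomes (Pearl, 1999; Tian and Pearl, 2000). Zhang et al. (2025) showed that an ordinal outcome behaves differently. They gave sharp bounds under monotonicity, and obtained identification by further assuming that no individual effect exceeds one level. Hashimoto et al. (2026) and Koch and Imai (2026) studied more general restrictions on the support of the potential outcomes. Nutz and Wang (2022) and Côté and Wang (2026) studied monotone couplings of real-valued outcomes.

The one-level restriction becomes harder to satisfy as the scale is refined or the follow-up is extended. Monotonicity alone, however, gives a lower bound of zero at every level that the treatment does not make more frequent. Neither assumption uses a familiar feature of ordinal outcomes such as disease stages: a unit passes through the intermediate levels on its way from one level to another.

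Existing work on mediators does not exploit this feature. A chain of binary complete mediators that are unobserved for the unit leaves the lower bound unchanged (Dawid et al., 2024). The same holds for a general outcome with one binary complete mediator, when the question is whether the outcome would have differed (Demuru et al., 2026). Lu et al. (2023) and Zhou and Sun (2026) obtained further information from a causal network whose variables are measured.

We show that a stepwise mechanism is informative even when none of its intermediate states is measured, and we determine exactly how informative it is for this question. The number of periods, the number of states, the transition probabilities and the timing of the treatment are all unknown. Under the conditions of Assumption 2 below, Theorem 2 gives sharp bounds in closed form. The proof rests on an inequality for four cut points that every step preserves, and on a construction that attains it. Theorem 3 removes the correlation condition for irreversible progression in continuous time.

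The result also bears on pairwise comparisons. The probability that a treated unit beats an independent control need not equal the probability of individual benefit (Hand, 1992). Lu et al. (2018) suggested it as a lower bound under positive dependence, but Mandel and Rodan (2026) showed that the standard notions of positive dependence do not justify this use. Under our assumptions, the win probability minus the loss probability, which is the net benefit of Buyse (2010), is a valid lower bound.

## 2 Potential outcomes and stepwise mechanisms

### 2.1 Defining the probability of necessity and the mechanism

Consider a binary treatment $Z$ and potential outcomes $Y_0,Y_1\in\{0,\ldots,J-1\}$, with $Y=Y_Z$. All probabilities and independence statements below are conditional on $Z=1$, which we omit from the notation. They may also be conditional on observed covariates. Write

$$
p_z(k)=\mathrm{pr}(Y_z=k),\qquad F_z(k)=\mathrm{pr}(Y_z<k),\qquad \delta_k=F_0(k)-F_1(k),
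$$

so that $\delta_0=\delta_J=0$, and let $q_{k\ell}=\mathrm{pr}(Y_1=k,Y_0=\ell)$. For an observed level $y$ with $p_1(y)>0$, let $\rho_y=p_0(y)/p_1(y)$.

For an event $\omega_0$ determined by $Y_0$, Zhang et al. (2025) defined

$$
\mathrm{PN}(\omega_0,y)=\mathrm{pr}(\omega_0\mid Y=y)=\sum_{\ell}c_\ell\, q_{y\ell}/p_1(y),
$$

where $c_\ell$ indicates whether $Y_0=\ell$ belongs to $\omega_0$. Our main target is

$$
\mathrm{PN}(y)=\mathrm{pr}(Y_0<y\mid Y=y).
$$

Under monotonicity, $Y_0\le Y_1$, this is the probability that the outcome would have been different but for the treatment.

**Assumption 1 (counterfactual distribution).** The distribution $p_0$ is identified, and $p_0(k)>0$ for every $k$.

Randomization, unconfoundedness or an external experiment can identify $p_0$.

To describe how the outcome arises, let $S_0$ be a bounded integer-valued initial state. Let $D_t^z(s)$ be the step that the unit would take in period $t$ under treatment $z$ if it were in state $s$. Define

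$$
S_0^z=S_0,\qquad S_t^z=S_{t-1}^z+D_t^z(S_{t-1}^z)\quad(t=1,\ldots,T),\qquad Y_z=h(S_T^z), \tag{1}
$$

where $h$ is a fixed nondecreasing function. Let $D_t$ collect all the $D_t^z(s)$ for period $t$.

**Assumption 2 (stepwise mechanism).** The potential outcomes satisfy (1), and the following hold for some latent type $U$.

- (a) Each period is either upward, with $0\le D_t^0(s)\le D_t^1(s)\le1$ for all $s$, or downward, with $-1\le D_t^0(s)\le D_t^1(s)\le0$ for all $s$. The steps are integers.
- (b) Given $U$, the variables $S_0,D_1,\ldots,D_T$ are independent.
- (c) $U$ is independent of $Y_0$.
- (d) $\mathrm{cov}\{D_t^0(s),D_t^1(s')\mid U\}\ge0$ for all $t$ and $s<s'$.

Condition (a) implies $Y_0\le Y_1$, but the effect can accumulate to any size. Condition (b) is the usual independence of errors in a structural model, imposed within types. Condition (c) allows unmeasured susceptibility to the treatment, provided that it does not predict the untreated outcome. Unmeasured differences in prognosis can enter through $S_0$, which may be on a much finer scale than $Y$. Condition (d) holds if different states have independent shocks, or if all steps increase with one common scalar shock.

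**Example 1.** In a multistage disease model (Armitage and Doll, 1954), the state is the number of completed stages. An exposure may add transitions at any stages and ages, to an extent that depends on the susceptibility $U$. All periods are upward, and $h$ groups the stages into clinical categories.

**Example 2.** An attitude may drift up and down on a fine latent scale, with upward and downward periods alternating. An intervention adds upward steps or prevents downward ones. The function $h$ converts the final state into a Likert response.

### 2.2 Comparing the stepwise mechanism with restrictions on the effect

Under monotonicity, the sharp bounds of Zhang et al. (2025) are

$$
\max(0,\,1-\rho_y)\le \mathrm{PN}(y)\le\min\{1,\,\delta_y/p_1(y)\}. \tag{2}
$$

Their assumption $0\le Y_1-Y_0\le1$ selects the upper endpoint. As a restriction on the joint distribution, Assumption 2 lies between their two assumptions.

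**Proposition 1.** Suppose that Assumption 1 holds, that $Y_0\le Y_1$, and that $\mathrm{pr}(Y_1\ge k\mid Y_0=\ell)$ is nondecreasing in $\ell$ for each $k$. Then some mechanism satisfying Assumption 2 generates the distribution of $(Y_0,Y_1)$.

Proposition 1 covers the one-level assumption. It also covers monotonicity combined with rank preservation, or with the stochastic increasingness of Frandsen and Lefgren (2021). Because rank preservation is covered, the only restriction that Assumption 2 places on the marginals is $\delta_k\ge0$ for all $k$.

## 3 Identification and partial identification under a stepwise mechanism

### 3.1 Identification when the treatment acts early

We begin with a treatment that gives the unit a head start and has no later direct effect.

**Assumption 3 (early action).** For some $t_0$, the state $S_{t_0}^0$ is a function of $U$. For every $t>t_0$, $D_t^0=D_t^1$ and the covariances in Assumption 2(d) are zero.

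The first requirement holds if all units begin in the same state and only the treatment moves them until period $t_0$.

**Theorem 1.** Under Assumptions 1–3,

$$
q_{k\ell}=p_1(k)p_0(\ell)-p_1(\ell)p_0(k)\qquad(\ell<k), \tag{3}
$$

and $q_{k\ell}=0$ for $\ell>k$. Hence, for every event $\omega_0$,

$$
\mathrm{PN}(\omega_0,y)=c_y+\sum_{\ell<y}(c_\ell-c_y)\{p_0(\ell)-\rho_y\,p_1(\ell)\}.
$$

The determinant in (3) is that of Karlin and McGregor (1959) for two paths that do not meet; see also Warren (2007) for coalescing paths. Theorem 1 applies this classical identity to the treated and untreated paths of one unit. For $J=2$ it gives $\mathrm{PN}(1)=1-\rho_1$, the formula of Pearl (1999).

**Proposition 2.** Marginals satisfying Assumption 1 are compatible with Assumptions 2 and 3 if and only if the likelihood ratio $p_1(k)/p_0(k)$ is nondecreasing in $k$.

This condition holds in the proportional odds and ordered probit models with a nonnegative treatment coefficient, for any number of levels.

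### 3.2 Sharp bounds when the treatment may act at any time

Formula (3) can fail when the treatment keeps acting or the initial state varies. Our main result drops Assumption 3. Define

$$
L(y)=\max_{0\le i\le y<j\le J}\ \frac{F_0(y)-F_0(i)-\rho_y\{F_1(y)-F_1(i)+\delta_j\}}{F_0(j)-F_0(i)}. \tag{4}
$$

**Theorem 2.** Under Assumptions 1 and 2,

$$
L(y)\le\mathrm{PN}(y)\le\min\{1,\,\delta_y/p_1(y)\}. \tag{5}
$$

These bounds are sharp. For any marginals with $p_0(k)>0$ and $\delta_k\ge0$ for all $k$, and any $y$ with $p_1(y)>0$, every value in (5) is attained by a mechanism that satisfies Assumption 2 and has these marginals. The mechanism can be chosen to have states $0,\ldots,J-1$, only upward periods, and an untreated path independent of $U$.

The choices $(i,j)=(y,J)$ and $(i,j)=(0,y+1)$ in (4) give $0$ and $1-\rho_y$, the two terms of the lower bound in (2). The other choices carry the information supplied by the mechanism. The upper bound is the same as in (2). For $J=2$ and $y=1$, both endpoints reduce to $1-\rho_1$.

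The choice $(i,j)=(0,J)$ has a simple interpretation. Define the net benefit as

$$
\mathrm{NB}=\sum_{\ell<k}\{p_1(k)p_0(\ell)-p_1(\ell)p_0(k)\}.
$$

It is the win probability minus the loss probability for independent draws from $p_1$ and $p_0$.

**Corollary 1.** Under Assumptions 1 and 2,

$$
\mathrm{pr}(Y_0<a,\,Y_1\ge b)\le F_0(a)\{1-F_1(b)\}-F_1(a)\{1-F_0(b)\}\qquad(a\le b), \tag{6}
$$

and

$$
\mathrm{PN}(y)\ge F_0(y)-\rho_yF_1(y),\qquad \mathrm{pr}(Y_1>Y_0)\ge\mathrm{NB}. \tag{7}
$$

If the likelihood ratio is nondecreasing, one mechanism attains all these bounds simultaneously, and $L(y)=F_0(y)-\rho_yF_1(y)$.

Thus, under a monotone likelihood ratio, the early action formula gives the smallest possible $\mathrm{PN}(y)$ whatever the actual timing of the treatment. If the ratio is strictly increasing and $0<y<J-1$, then $F_0(y)>\rho_yF_1(y)$ and $\rho_y\{1-F_1(y)\}>1-F_0(y)$. The new lower bound then strictly exceeds the one in (2).

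### 3.3 Sharp bounds for irreversible progression

Assumption 2(d) concerns steps from two states that a unit cannot occupy at the same time. It can be dropped for irreversible progression in continuous time.

**Assumption 4 (irreversible progression).** The states are $0,\ldots,M$, and $Y_z=h(S_T^z)$ with $h$ nondecreasing. For each pair of sets $E_0\subseteq E_1\subseteq\{0,\ldots,M-1\}$, shocks arrive as a Poisson process whose rate may depend on time and on $U$. At such a shock, the state under treatment $z$ rises by one if it lies in $E_z$. Given $U$, these processes and the common initial state are independent. The type $U$ is independent of $Y_0$.

We take $T$ to be an integer and the rates to be integrable on compact subsets of each $[m-1,m)$. The state at time $m$ is defined by its left limit. This permits a transition to be certain by a given time.

One shock may act on any set of states, so Assumption 4 leaves free how shocks are shared across states.

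**Theorem 3.** Theorem 2 and Corollary 1, including their sharpness statements, remain true when Assumption 4 replaces Assumption 2.

## 4 Illustration

First consider $p_0=(0.7,0.2,0.1)$ and $p_1=(0.1,0.2,0.7)$. These marginals rule out the one-level assumption, because $\delta_1>p_1(1)$. For a treated unit at the middle level, (2) gives $[0,1]$, whereas Theorem 2 gives $[0.6,1]$. The treatment was therefore more likely than not necessary for this outcome, although it leaves the frequency of the outcome unchanged.

Next consider the randomized trial of intraarterial treatment for stroke analysed by Mandel and Rodan (2026). Table 1 lists the outcomes from worst to best, together with plug-in bounds. We take Assumption 2 as a working assumption and do not assess sampling error.

**Table 1.** The stroke trial and sharp bounds on $\mathrm{PN}(y)$

| $y$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
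| Treated | 49 | 13 | 52 | 43 | 49 | 27 |
| Control | 59 | 32 | 81 | 44 | 35 | 16 |
| Lower bound in (2) | 0 | 0 | 0 | 0.11 | 0.38 | 0.48 |
| Lower bound in Theorem 2 | 0 | 0 | 0.06 | 0.22 | 0.39 | 0.48 |
| Upper bound | 0 | 0.19 | 0.33 | 0.84 | 0.64 | 0.48 |

The empirical likelihood ratio is not monotone. At $y=2$ and $y=3$ the maximum in (4) occurs at $(i,j)=(1,6)$, so Theorem 2 improves on Corollary 1. Averaging over $y$ raises the lower bound on the proportion who benefit from $0.155$ under monotonicity to $0.192$.

An improvement is not guaranteed. For the Lalonde data of Zhang et al. (2025), $L(1)=0.31$ equals their lower bound under monotonicity.

## 5 Discussion of unmeasured prognostic factors

Unmeasured differences in background risk are a classical obstacle to attribution (Robins and Greenland, 1989). Assumption 2(c) limits them, and Section E shows that it cannot simply be removed. Matching can replace it, however, because (3) and (6) are bilinear in the two marginals.

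**Proposition 3.** Suppose that (1) and Assumption 2(a), (b) and (d) hold. Suppose that each treated unit has a matched control whose outcome $Y^*$, given $U$, is independent of $Y_1$ and distributed as $Y_0$. Let $n_{k\ell}=\mathrm{pr}(Y=k,Y^*=\ell)$. Then

$$
\mathrm{PN}(y)\ge\sum_{\ell<y}(n_{y\ell}-n_{\ell y})/p_1(y).
$$

If Assumption 3 also holds, then $q_{k\ell}=n_{k\ell}-n_{\ell k}$ for $\ell<k$.

Here the type shared by a pair may affect prognosis in any way. We make no sharpness claim for Proposition 3.

Two limitations remain. The independence conditions are structural, and the final marginals cannot confirm them. Also, Theorem 2 concerns the but-for event. Without Assumption 3, we have not found sharp bounds for an arbitrary event $\omega_0$.

## Supplementary material

Section A collects two tools and proves Proposition 1. Section B proves Theorem 1 and Proposition 2. Section C proves Theorem 2. Section D proves Corollary 1, Theorem 3 and Proposition 3. Section E shows that no part of Assumption 2 can be deleted.

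## A Preliminaries and proof of Proposition 1

### A.1 The effect of one period

Let $A\le B$ be bounded integer-valued variables, representing the untreated and treated states. We use $F_0,F_1,\delta$ for this pair as for $(Y_0,Y_1)$, and define

$$
G(a,b)=\mathrm{pr}(A<a,\,B\ge b).
$$

Since $A\le B$,

$$
G(a,a)=\delta_a,\qquad 0\le G(a,b)\le\min(\delta_a,\delta_b)\quad(a\le b). \tag{A.1}
$$

Apply an upward period $D$ that is independent of $(A,B)$, and mark the resulting quantities with primes. The order $A'\le B'$ is preserved. Indeed, if $A<B$ then $A'\le A+1\le B'$, and if $A=B$ we use $D^0\le D^1$.

We trace the cut points backward, as in the duality of Siegmund (1976). Because the steps are 0 or 1,

$$
\{A'<a\}=\{A<a-D^0(a-1)\},\qquad \{B'\ge b\}=\{B\ge b-D^1(b-1)\}.
$$

With $\theta_z(k)=\mathrm{pr}\{D^z(k-1)=1\}$, it follows that

$$
F_z'(k)=\{1-\theta_z(k)\}F_z(k)+\theta_z(k)F_z(k-1). \tag{A.2}
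$$

Let $\xi$ and $\zeta$ be independent Bernoulli variables with means $\theta_0(a)$ and $\theta_1(b)$. For $a<b$,

$$
G'(a,b)=E\,G(a-\xi,b-\zeta)-\mathrm{cov}\{D^0(a-1),D^1(b-1)\}\,\mathrm{pr}(A=a-1,B=b-1), \tag{A.3}
$$

because

$$
G(a,b)-G(a-1,b)-G(a,b-1)+G(a-1,b-1)=-\mathrm{pr}(A=a-1,B=b-1).
$$

A downward period $D$ equals the upward period $D+1$ followed by subtracting one from both states. The covariances are unchanged, and the identities and inequalities that we propagate are invariant under this translation. We therefore need only consider upward periods.

### A.2 Treatment maps

Call $\phi:\{0,\ldots,J-1\}\to\{0,\ldots,J-1\}$ a *treatment map* if it is nondecreasing and $\phi(\ell)\ge\ell$. Call a period *elementary* if, given $U$, steps can occur from at most one state $s$, and either $D^0(s)=D^1(s)\in\{0,1\}$, or $D^0(s)=0$ and $D^1(s)=1$ surely. Elementary periods satisfy Assumption 2(a) and have zero covariances in (d).

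**Lemma S1.**

1. A treatment map that depends on $U$ can be applied to the treated state, leaving the untreated state unchanged, by a fixed number of elementary periods.
2. If $p$ is stochastically no larger than $p'$, there is a random treatment map that sends an independent draw from $p$ to a draw from $p'$, with the two draws coupled by their quantiles.

*Proof.* For part 1, run through $\ell=J-2,\ldots,0$. For each $\ell$, run through $s=\ell,\ldots,J-2$, using one period whose only possible nonzero step is $D^1(s)=1\{s<\phi(\ell)\}$. A treated unit that starts at $\ell_0$ is untouched while $\ell>\ell_0$. It moves to $\phi(\ell_0)$ when $\ell=\ell_0$. It is untouched afterwards because $\phi(\ell)\le\phi(\ell_0)$ for $\ell<\ell_0$.

For part 2, let $V$ be uniform on $(0,1)$ and let $Q'$ be the quantile function of $p'$. If $p(\ell)>0$, set

$$
\phi(\ell)=Q'\Big\{\sum_{k<\ell}p(k)+Vp(\ell)\Big\}.
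$$

These values are nondecreasing in $\ell$, are at least $\ell$ by stochastic order, and give the quantile coupling. If $p(\ell)=0$, set $\phi(\ell)=\max\{\ell,\phi(\ell-1)\}$, with $\phi(-1)=0$. This extends $\phi$ to a treatment map. ∎

*Proof of Proposition 1.* Take $S_0\sim p_0$, let $U$ be an independent uniform variable, and let $h$ be the identity. Let $\phi(\ell)$ be the $U$-quantile of $Y_1$ given $Y_0=\ell$. The hypotheses make $\phi$ a treatment map, so Lemma S1 applies. ∎

## B Proofs of Theorem 1 and Proposition 2

*Proof of Theorem 1.* Condition on $U$. For the pair of states at a given time and for $a\le b$, define

$$
H(a,b)=F_0(a)\{1-F_1(b)\}-F_1(a)\{1-F_0(b)\}-G(a,b).
$$

By (A.1), $H(a,a)=0$ at all times.

At time $t_0$, $A$ equals a constant $s$ and $B\ge s$. If $a\le s$, all three terms of $H(a,b)$ vanish. If $a>s$, then $F_0(a)=F_0(b)=1$ and $G(a,b)=1-F_1(b)$. Thus $H=0$ at time $t_0$.

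In each later period, $\theta_0=\theta_1$ and the covariance in (A.3) is zero. Equations (A.2) and (A.3) give $H'(a,b)=E\,H(a-\xi,b-\zeta)$ for $a<b$, where $a-\xi\le b-\zeta$. Hence $H=0$ at time $T$.

Since $h$ is nondecreasing and the states are bounded, there are integers $s_0\le\cdots\le s_J$ such that

$$
\{Y_z<k\}=\{S_T^z<s_k\}\qquad(z=0,1;\ k=0,\ldots,J). \tag{B.1}
$$

Therefore (6) holds with equality given $U$. By Assumption 2(c), $F_0$ does not depend on $U$, so the equality is preserved on averaging over $U$. For $\ell<k$, substituting it into

$$
q_{k\ell}=G(\ell+1,k)-G(\ell,k)-G(\ell+1,k+1)+G(\ell,k+1)
$$

gives (3). The formula for $\mathrm{PN}(\omega_0,y)$ follows from $q_{yy}=p_1(y)-\sum_{\ell<y}q_{y\ell}$. ∎

*Proof of Proposition 2.* Necessity follows from the nonnegativity of (3).

For sufficiency, let $r_k=p_1(k)/p_0(k)$ and $r_{-1}=0$, and define $\pi_i=(r_i-r_{i-1})\{1-F_0(i)\}\ge0$. Then

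$$
\sum_{i\le k}\pi_i\,\frac{p_0(k)}{1-F_0(i)}=p_1(k). \tag{B.2}
$$

Summing over $k$ shows that $\pi$ is a distribution. Let $U\sim\pi$ and $S_0=0$, and apply the treatment map $\ell\mapsto\max(\ell,U)$. Then, for $s=0,\ldots,J-2$ in turn, let a unit at $s$ step up with probability $\{1-F_0(s+1)\}/\{1-F_0(s)\}$. Each period uses a new independent coin, shared by the two treatment conditions.

A unit that enters these periods at $i$ ends with distribution $p_0$ conditioned on $\{i,\ldots,J-1\}$. Hence $Y_0\sim p_0$ independently of $U$, and $Y_1\sim p_1$ by (B.2). Assumptions 2 and 3 hold, and all periods are elementary. ∎

## C Proof of Theorem 2

### C.1 Proving the bounds

For a pair $A\le B$ and integers $c\le a\le b\le d$, define

$$
\begin{aligned}
W(c,a,b,d)={}&\{F_0(d)-F_0(b)\}\delta_a+\{F_0(a)-F_0(c)\}\delta_b\\
&+\{F_0(b)-F_0(a)\}(\delta_c+\delta_d)-\{F_0(d)-F_0(c)\}G(a,b).
\end{aligned}
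$$

**Lemma S2.** Let $\varepsilon,\eta\ge0$, and suppose that $W\ge-\varepsilon$ for all ordered quadruples. Apply a period that is independent of $(A,B)$, satisfies Assumption 2(a), and has $\mathrm{cov}\{D^0(s),D^1(s')\}\ge-\eta$ for $s<s'$. Then $W'\ge-\varepsilon-\eta$ for all ordered quadruples.

*Proof.* By Section A.1, we may take the period to be upward.

**Step 1: Quadruples with a tie.** For every pair $A\le B$, (A.1) gives

$$
\begin{aligned}
W(c,a,a,d)&=0,\\
W(a,a,b,d)&=\{F_0(d)-F_0(a)\}\{\delta_a-G(a,b)\}+\{F_0(b)-F_0(a)\}\delta_d\ge0,\\
W(c,a,b,b)&=\{F_0(b)-F_0(c)\}\{\delta_b-G(a,b)\}+\{F_0(b)-F_0(a)\}\delta_c\ge0.
\end{aligned}
$$

These statements apply to $(A',B')$ as well. It remains to treat $c<a<b<d$.

**Step 2: Steps from one state.** Suppose that steps occur only from state $k-1$, with probabilities $\theta_0\le\theta_1$. If $k\notin\{c,a,b,d\}$, then $W'=W$. Otherwise, let $W^-$ be the value of $W$ with the argument $k$ replaced by $k-1$. This quadruple is still ordered, so $W^-\ge-\varepsilon$.

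Regard $W$ as a polynomial in $G(a,b)$ and the values of $F_0$ and $F_1$ at the four cut points. It is affine in $(F_0(k),F_1(k))$ if $k\in\{c,d\}$. It is affine in $(F_0(k),F_1(k),G(a,b))$ if $k\in\{a,b\}$. In each case, these are the only entries that the period changes.

Let $k\in\{c,a,d\}$. By (A.2) and (A.3), $F_0(k)$ is averaged with $F_0(k-1)$, with weight $\theta_0$ on the latter. When $k=a$, $G(a,b)$ is averaged with $G(a-1,b)$ with the same weight. Also,

$$
F_1'(k)\le(1-\theta_0)F_1(k)+\theta_0F_1(k-1).
$$

The coefficient of $F_1(k)$ in $W$ is $-\{F_0(d)-F_0(b)\}$ if $k=a$, and $-\{F_0(b)-F_0(a)\}$ otherwise. It is nonpositive, so

$$
W'\ge(1-\theta_0)W+\theta_0W^-\ge-\varepsilon.
$$

Let $k=b$. Now $F_1(b)$ and $G(a,b)$ are averaged with $F_1(b-1)$ and $G(a,b-1)$ with weight $\theta_1$, whereas

$$
F_0'(b)\ge(1-\theta_1)F_0(b)+\theta_1F_0(b-1).
$$

The coefficient of $F_0(b)$ in $W$ is

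$$
-\delta_a+F_0(a)-F_0(c)+\delta_c+\delta_d=F_1(a)-F_1(c)+\delta_d\ge0.
$$

Hence $W'\ge(1-\theta_1)W+\theta_1W^-\ge-\varepsilon$.

**Step 3: Steps from all states.** First suppose that the pairs $(D^0(s),D^1(s))$ are independent across $s$. Apply them one at a time, from the highest possible state to the lowest. No path moves twice, so this reproduces the period. Steps 1 and 2 give $W'\ge-\varepsilon$.

Compare a general period with the one that has the same distribution at each state and independence across states. By (A.2), they produce the same marginals. By (A.3), the value of $G'(a,b)$ under the general period is larger by at most $\eta$. Its coefficient in $W'$ lies in $[-1,0]$, so $W'\ge-\varepsilon-\eta$. ∎

We now prove (5). Given $U$, the two initial states coincide, so $W=0$ at time zero. Lemma S2 with $\varepsilon=\eta=0$ gives $W\ge0$ at time $T$. By (B.1), the same holds for $(Y_0,Y_1)$ given $U$. For fixed $F_0$, the function $W$ is linear in $(\delta,G)$. Assumption 2(c) therefore allows us to average over $U$, and for the distribution of $(Y_0,Y_1)$ we obtain

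$$
W(c,a,b,d)\ge0\qquad(0\le c\le a\le b\le d\le J). \tag{C.1}
$$

For the rest of Section C, write

$$
x_k=F_0(k),\qquad u=x_y,\qquad v=x_{y+1},\qquad w=v-u,\qquad \Gamma=\mathrm{pr}(Y_0<y<Y_1).
$$

Monotonicity gives

$$
p_1(y)\,\mathrm{PN}(y)=\delta_y-\Gamma, \tag{C.2}
$$

which proves the upper bound. For $i\le y<j$, inequality (C.1) at $(i,y,y+1,j)$ gives

$$
\Gamma\le\Psi_{ij}:=\frac{(x_j-v)\delta_y+(u-x_i)\delta_{y+1}+w(\delta_i+\delta_j)}{x_j-x_i}. \tag{C.3}
$$

Using $\delta_{y+1}=\delta_y+w-p_1(y)$, we find

$$
\delta_y-\Psi_{ij}=\frac{p_1(y)(u-x_i)-w\{F_1(y)-F_1(i)+\delta_j\}}{x_j-x_i}.
$$

Dividing by $p_1(y)$ and maximizing over $(i,j)$ proves the lower bound.

### C.2 Proving the sharpness of the lower bound

If $y=0$ or $y=J-1$, then $\Gamma=0$ and the bounds coincide. A compatible mechanism exists by Lemma S1. We therefore assume $0<y<J-1$.

Let $g=\min_{i\le y<j}\Psi_{ij}$. Since $\Psi_{yJ}=\delta_y$ and $\Psi_{0,y+1}=\delta_{y+1}$, we have $0\le g\le\min(\delta_y,\delta_{y+1})$. We construct a mechanism with the given marginals and $\Gamma=g$, taking $h$ to be the identity.

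**Step 1: The untreated process.** Draw $S_0$ from the distribution of $\min(Y_0,y)$. Run rounds $j=J,J-1,\ldots,y+2$. In round $j$, a unit at $y$ is sent to $j-1$ with probability $p_0(j-1)/(x_j-u)$. The round uses a new independent coin, shared by the two treatment conditions.

Each round consists of one random step from $y$, followed by sure steps from $y+1,\ldots,j-2$. These intermediate states are empty before the round, including under the treatments below. A unit at $y$ just before round $j$ ends the rounds with distribution $p_0$ conditioned on $\{y,\ldots,j-1\}$. In particular, $Y_0\sim p_0$.

**Step 2: The types.** We use three kinds of type, drawn independently of the untreated process. Here $0\le i<y$ and $y+2\le j\le J$.

- The null type is unaffected by the treatment.
- For type $\mathcal A_i$, the treatment moves states $i,\ldots,y$ to $y+1$ after the last round.
- For type $\mathcal B_{ij}$, the treatment moves states $i,\ldots,y-1$ to $y$ just before round $j$.

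These moves are treatment maps, so Lemma S1 implements them. The non-null types have the following values of $\delta_k$.

| Type | $k\le y$ | $k=y+1$ | $k>y+1$ |
|---|---|---|---|
| $\mathcal A_i$ | $(x_k-x_i)_+$ | $v-x_i$ | $0$ |
| $\mathcal B_{ij}$ | $(x_k-x_i)_+$ | $\dfrac{(u-x_i)(x_j-v)}{x_j-u}$ | $\dfrac{(u-x_i)(x_j-x_k)_+}{x_j-u}$ |

The value of $\Gamma$ is $u-x_i$ for $\mathcal A_i$, and $(u-x_i)(x_j-v)/(x_j-u)$ for $\mathcal B_{ij}$.

**Step 3: Two convex minorants.** Put

$$
\sigma=(\delta_{y+1}-g)/w\ge0,\qquad \tau=(\delta_y-g)/w\ge0.
$$

The inequalities $g\le\Psi_{ij}$ for all $i\le y<j$ rearrange to

$$
g\le\min_{i\le y}\{\delta_i+\sigma(u-x_i)\}+\min_{j>y}\{\delta_j+\tau(x_j-v)\}. \tag{C.4}
$$

Consider the greatest convex minorant of the points $(x_k,\delta_k)$ for $0\le k\le y$. It is nonnegative and vanishes at zero. It therefore has the form $\sum_{i<y}m_i(x-x_i)_+$ with $m_i\ge0$. It passes through the given points at both ends and at every kink. Thus

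$$
\sum_i m_i(x_k-x_i)_+\le\delta_k\quad(k\le y),\qquad \sum_i m_i(u-x_i)=\delta_y,\qquad \sum_i m_i\le1. \tag{C.5}
$$

For the last inequality, the final slope equals $(\delta_y-\delta_i)/(u-x_i)$ for some $i<y$. This is at most one because $F_1$ is nondecreasing.

Truncate the slopes at $\sigma$, by defining $\alpha_i$ through

$$
\alpha_0+\cdots+\alpha_i=\min(\sigma,\,m_0+\cdots+m_i).
$$

Then $0\le\alpha_i\le m_i$ and $\sum_i\alpha_i\le\sigma$. If no truncation occurs, $\sum_i\alpha_i(u-x_i)=\delta_y$. Otherwise, let $i^*$ be the first index with $m_0+\cdots+m_{i^*}>\sigma$. The minorant passes through $(x_{i^*},\delta_{i^*})$, so the sum equals $\delta_{i^*}+\sigma(u-x_{i^*})$. In both cases, $\sum_i\alpha_i(u-x_i)$ is at least the first minimum in (C.4).

Apply the same construction to the reflected points $(1-x_k,\delta_k)$ for $y+1\le k\le J$, truncating the slopes at $\tau$. This gives $\beta_j\ge0$ for $y+2\le j\le J$ such that

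$$
\sum_j\beta_j\le\tau,\qquad \sum_j\beta_j(x_j-x_k)_+\le\delta_k\quad(k\ge y+1), \tag{C.6}
$$

and $\sum_j\beta_j(x_j-v)$ is at least the second minimum in (C.4).

By (C.4), we may multiply all the $\alpha_i$ and $\beta_j$ by a common factor in $[0,1]$ so that

$$
\sum_i\alpha_i(u-x_i)+\sum_j\beta_j(x_j-v)=g. \tag{C.7}
$$

This preserves $\alpha_i\le m_i$, $\sum_i\alpha_i\le\sigma$ and (C.6). It follows that

$$
\sum_i\alpha_i(v-x_i)+\sum_j\beta_j(x_j-v)\le g+w\sigma=\delta_{y+1}, \tag{C.8}
$$

$$
\sum_i\alpha_i(u-x_i)+\sum_j\beta_j(x_j-u)\le g+w\tau=\delta_y. \tag{C.9}
$$

**Step 4: The type probabilities.** Let $R=\sum_i(m_i-\alpha_i)(u-x_i)$. By (C.5) and (C.9), $R\ge\sum_j\beta_j(x_j-u)$. Assign

$$
\mathrm{pr}(\mathcal A_i)=\alpha_i,\qquad \mathrm{pr}(\mathcal B_{ij})=(m_i-\alpha_i)\,\beta_j(x_j-u)/R.
$$

If $R=0$, all the $\beta_j$ vanish and we set $\mathrm{pr}(\mathcal B_{ij})=0$. The types with index $i$ have total probability at most $m_i$. By (C.5), the probabilities sum to at most one. Give the remainder to the null type.

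Let $\tilde\delta_k$ and $\tilde\Gamma$ denote the values under this mixture. For $k\le y$, the table and (C.5) give $\tilde\delta_k\le\delta_k$. For $k\ge y+1$, the types $\mathcal B_{ij}$ together contribute $\sum_j\beta_j(x_j-x_k)_+$. Hence $\tilde\delta_{y+1}\le\delta_{y+1}$ by (C.8), and $\tilde\delta_k\le\delta_k$ for $k>y+1$ by (C.6). Finally, $\tilde\Gamma=g$ by (C.7).

**Step 5: Matching the treated marginal.** Since $\tilde\delta_k\le\delta_k$ for all $k$, the current treated distribution is stochastically no larger than $p_1$. Apply the random treatment map of Lemma S1(2), and include its independent uniform variable in $U$. The marginals are now $p_0$ and $p_1$.

The map cannot lower the treated state, so $\Gamma\ge g$. The mechanism satisfies Assumption 2, so (C.3) gives $\Gamma\le g$. By (C.2), $\mathrm{PN}(y)=L(y)$.

### C.3 Proving the sharpness of the upper bound

Keep the untreated process of Step 1 and use only the null type. At the end, apply the map of Lemma S1(2) from $p_0$ to $p_1$. Under this quantile coupling, $\mathrm{pr}(Y_0<y,Y_1=y)$ is the length of $(0,F_0(y)]\cap(F_1(y),F_1(y+1)]$. This length is $\min\{\delta_y,p_1(y)\}$, so the upper bound is attained.

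The two extremal mechanisms share their untreated process. Add to $U$ an independent coin that chooses between them. Assumption 2 and the marginals are preserved, and varying the probability of the coin gives every value in (5). ∎

## D Proofs of Corollary 1, Theorem 3 and Proposition 3

*Proof of Corollary 1.* Inequality (C.1) with $c=0$ and $d=J$ is (6). Taking $(a,b)=(y,y+1)$ and subtracting from $\delta_y$ gives

$$
\mathrm{pr}(Y_0<y,\,Y_1=y)\ge p_1(y)F_0(y)-p_0(y)F_1(y). \tag{D.1}
$$

Dividing by $p_1(y)$ gives the first inequality in (7), and summing over $y$ gives the second. Under a nondecreasing likelihood ratio, the mechanism in the proof of Proposition 2 satisfies (3), and so attains all the bounds. By Theorem 2, $L(y)$ then equals the term with $(i,j)=(0,J)$. ∎

*Proof of Theorem 3.* Condition on $U$. Suppose that $W\ge0$ for the states at time $m-1$, as is true for $m=1$. Fix $t\in(m-1,m)$, and let $\Lambda<\infty$ be the total shock intensity on $[m-1,t]$.

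Divide this interval into $n$ parts of intensity $\Lambda/n$, and retain only the first shock in each part. This gives $n$ independent upward periods with step probabilities at most $\Lambda/n$. Their covariances are at least $-\Lambda^2/n^2$. Lemma S2 gives $W\ge-\Lambda^2/n$ for the resulting states.

These states equal the true states at time $t$ unless some part contains two shocks, which has probability at most $\Lambda^2/n$. The function $W$ is continuous in the joint distribution. Letting $n\to\infty$ and then $t\uparrow m$ gives $W\ge0$ at time $m$. By induction, $W\ge0$ at time $T$. Inequality (C.1) and all the bounds follow as before.

For sharpness, all our constructions use only elementary periods. Replace each period by a unit time interval with one kind of shock. For a shared step from $s$ with probability $\theta$, take $E_0=E_1=\{s\}$ and total intensity $-\log(1-\theta)\in[0,\infty]$. For a sure step under treatment only, take $E_0=\varnothing$, $E_1=\{s\}$ and infinite total intensity. Shocks after the first have no effect, so the joint distribution of the potential outcomes is unchanged. ∎

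*Proof of Proposition 3.* The derivations of (D.1) and (3) conditional on $U$ use neither Assumption 1 nor Assumption 2(c). The matching condition gives

$$
n_{k\ell}=E\{\mathrm{pr}(Y_1=k\mid U)\,\mathrm{pr}(Y_0=\ell\mid U)\}.
$$

Averaging the conditional versions of (D.1) and (3) over $U$ proves the two claims. ∎

## E The role of each condition

In each of Examples S1 and S2, $U$ is constant and only the named condition fails.

**Example S1 (a jump of two levels, violating (a)).** Let $S_0$ be 0 or 2 with equal probability. The treatment first moves state 0 to 1. Then, with probability $1/2$, a shared shock moves both states 1 and 2 to 3. Let $h$ send $0,1,2,3$ to $0,0,1,2$. The pair $(Y_0,Y_1)$ is uniform on $\{(0,0),(0,2),(1,1),(2,2)\}$. Hence $\mathrm{PN}(1)=0$, although (7) would require $\mathrm{PN}(1)\ge1/4$.

**Example S2 (negative correlation, violating (d)).** Let $S_0=0$ with probability $2/3$ and $S_0=2$ otherwise, and let $h$ be the identity. The treatment first moves state 0 to 1. A shared fair coin then selects exactly one of the states 0 and 1 to step up. The pair $(Y_0,Y_1)$ is uniform on $\{(0,2),(1,1),(2,2)\}$. Hence $\mathrm{PN}(1)=0$, although (7) would require $\mathrm{PN}(1)\ge1/3$.

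Finally, draw $(Y_0,Y_1)$ from any monotone joint distribution, set $S_0=Y_0$, and let only the treated state step up until it reaches $Y_1$. With $U=(Y_0,Y_1)$, this satisfies (a), (b) and (d). With $U$ constant, it satisfies (a), (c) and (d). Deleting either (b) or (c) therefore returns the bounds to (2).
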